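\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inner}[1]{\langle #1\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\diag}{diag}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ass}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}

\title{Convergence of Bregman Itoh--Abe iterates:\\ matching the kinks of the objective}
\author{Claude}
\date{Autonomous unpublished manuscript}

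\begin{document}
\maketitle

\begin{abstract}
The Bregman Itoh--Abe method is a coordinate-wise discretisation of the inverse scale space flow that is dissipative for every time step. Benning, Riis and Sch\"onlieb proved that its accumulation points are Clarke stationary, and left convergence rates open. We study convergence of the whole sequence for non-smooth, non-convex subanalytic objectives with bounded mixed differences, a class that contains all of their applications. Along every bounded run the objective values converge at the rate $O(1/k)$. If the Bregman function is singular at the convex kinks of the objective, the iterates have finite length and converge to a Clarke stationary point at a polynomial rate. For the sparse SOR method and its $\ell^1$-regularised version the rate is linear, with no rank or nondegeneracy condition. The matching of kinks is also necessary. For a subanalytic Bregman function, a single unmatched kink location admits non-convergent runs, and the Euclidean Itoh--Abe method can fail to converge on a piecewise cubic function even with a constant time step.

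\medskip
\noindent\textbf{Keywords.} Discrete gradient methods, Bregman iteration, non-smooth optimisation, {\L}ojasiewicz inequality, convergence rates

\noindent\textbf{AMS subject classifications.} 49J52, 65K10, 90C26, 32B20
\end{abstract}

\section{Introduction}

This paper concerns the problem
\begin{equation}
\min_{x\in\calC}V(x),
\end{equation}
where $V:\RR^n\to\RR$ is locally Lipschitz and $\calC$ is a box. Given a separable, strongly convex function $J$, which may be non-smooth, the inverse scale space flow is
\[
\dot p(t)=-\nabla V(x(t)),\qquad p(t)\in\partial J(x(t)).
\]
Benning, Riis \& Sch\"onlieb \cite{BRS} discretised this flow with the Itoh--Abe discrete gradient \cite{IA}. Their main result \cite[Theorem 4.5]{BRS} concerns objectives for which stationarity can be tested along the coordinate axes. It states that all accumulation points are Clarke stationary, once the scheme is amended to discard the subgradients produced by the constraints. It does not say whether the iterates converge, and rates are listed in \cite{BRS} as future work.

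The usual route to such statements is the Kurdyka--{\L}ojasiewicz (K{\L}) inequality, combined with the relative error condition $\dist(0,\partial V(x^{k+1}))\le C\|x^{k+1}-x^k\|$. A scalar example shows that this route is closed. Take $V(x)=|x|$, a time step $\tau$, and a small $x^0\neq0$. For $J(x)=x^2/2$ the iterates alternate in sign and satisfy
\[
(|x^k|+|x^{k+1}|)^2=\tau(|x^k|-|x^{k+1}|).
\]
Thus $|x^k|\sim\tau/(4k)$, and the path has infinite length. For $J(x)=x^2/2+\gamma|x|$ with $0<2\gamma<\tau$, the signs still alternate, so the relative error condition still fails. However, now $|x^{k+1}/x^k|\to(\tau-2\gamma)/(\tau+2\gamma)$.

We show that this example reflects a general rule. Convergence is governed by whether $J$ is singular at the places where $V$ has a convex kink. When it is, we say that the kinks are \emph{matched}.

\subsection{Related literature}

Grimm et al.\ \cite{Grimm} proved stationarity of accumulation points for discrete gradient methods with smooth $V$ and Euclidean $J$. In the same setting, Ehrhardt et al.\ \cite{ERRS} obtained the rate $O(1/k)$ for convex objectives and linear rates under the Polyak--{\L}ojasiewicz inequality. Convergence of the iterates in the smooth Euclidean case is also treated by Riis \cite{Riis}. For locally Lipschitz objectives, Riis et al.\ \cite{REQS} proved stationarity of accumulation points when the search directions are dense in the sphere. Miyatake et al.\ \cite{MSZ} identified the Itoh--Abe method for quadratics with successive over-relaxation (SOR).

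The derivation of finite length and rates from a {\L}ojasiewicz inequality is due to Absil et al.\ \cite{AMA}, Attouch \& Bolte \cite{AB}, and Attouch et al.\ \cite{ABS}, and the summation in our main proof follows their pattern. Two lines of work extend this approach to Bregman geometries close to ours. Benning et al.\ \cite{BBES} proved convergence of linearised Bregman iterations by applying the K{\L} inequality to a primal-dual surrogate. They allow a non-smooth $J$, but require a Lipschitz gradient of $V$ and restricted time steps. Chen \& So \cite{CS} and Chen, Fan \& So \cite{CFS} proved convergence of Bregman proximal methods by means of a scaled K{\L} inequality, obtained by reparametrisation. The latter paper allows a non-smooth $V$, but requires $J$ to be $C^3$ inside its domain and rests on a scaled relative error condition. Neither framework covers the example above. Our Lemma~\ref{lem:loj} is a two-sided form of the inequality in \cite{CS,CFS} for the entropy, and we use their square substitution to prove it.

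The idea of adapting $J$ to the curvature of $V$ is familiar from relative smoothness \cite{BBT}. For linear systems, Sch\"opfer \& Lorenz \cite{SL} proved linear convergence of the randomised sparse Kaczmarz method, a row-action relative of sparse SOR. Powell \cite{Powell} and Bolte \& Pauwels \cite{BP} constructed differentiable functions on which exact coordinate minimisation does not converge. Our counterexamples have a different cause, namely oscillation across a kink.

\subsection{Structure and contributions}

Section~\ref{sec:prelim} collects the tools we need, and Section~\ref{sec:method} defines the scheme and the matching condition. Section~\ref{sec:theory} contains the main result, Theorem~\ref{thm:main}. It gives the rate $O(1/k)$ without convexity or matching. Under matching it gives finite length, convergence to a stationary point, and faster rates, with no upper restriction on the time step bounds and no need for the amendment of \cite{BRS}. The new ingredient is Proposition~\ref{prop:key}, which takes the place of the relative error condition. In Section~\ref{sec:examples} we apply the theorem to the three problems studied numerically in \cite{BRS}. In Section~\ref{sec:sharp} we prove that matching is necessary, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{sec:appendix} gives a counterexample with constant time steps.

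Our hypotheses on $V$ are stronger than those of \cite{BRS}. The counterexamples show that the hypotheses of \cite{BRS} alone do not imply convergence, even for semialgebraic data.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm, $e^1,\dots,e^n$ for the coordinate vectors, and $\chi_A$ for the function equal to $0$ on $A$ and $+\infty$ elsewhere. A \emph{cube centred at $\bar x$} is a set $\bar x+[-\rho,\rho]^n$ with $\rho>0$. The right and left partial derivatives of $V$ are $\partial_i^+V$ and $\partial_i^-V$, and we write $\partial_iV$ where they agree. A function is $C^{1,1}$ if it has a Lipschitz derivative. The letters $c,C$ denote positive constants that do not depend on the iteration index and may change between occurrences, and $f\asymp g$ means $cg\le f\le Cg$. References to numbered statements in \cite{BRS} follow the arXiv version.

\section{Preliminaries for non-smooth and subanalytic functions}
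\label{sec:prelim}

\subsection{Subdifferentials}

A function $J$ is \emph{$\mu$-convex} if $J-\frac\mu2\|\cdot\|^2$ is convex. Its subgradients then satisfy $\inner{p-p',x-x'}\ge\mu\|x-x'\|^2$ for $p\in\partial J(x)$ and $p'\in\partial J(x')$.

For a locally Lipschitz function $V$, we denote the Clarke subdifferential by $\partial V(x)$. It is the convex hull of the limits of $\nabla V$ along sequences of points of differentiability that tend to $x$ and avoid any prescribed null set \cite[Theorem 2.5.1]{Clarke}. The Clarke directional derivative is $V^o(x;h)=\max_{g\in\partial V(x)}\inner{g,h}$. As in \cite{BRS}, a point $x\in\calC$ is \emph{Clarke stationary restricted to $\calC$} if $V^o(x;h)\ge0$ for all $h$ in the tangent cone of $\calC$ at $x$.

\subsection{Subanalytic functions}

A function is \emph{subanalytic} if its graph is a subanalytic set \cite{BM}. Continuous subanalytic functions on Euclidean spaces include the real analytic functions and the continuous semialgebraic ones, and are stable under sums, products and composition. Their restrictions to cubes are globally subanalytic, which we abbreviate to \emph{definable}. We use the following standard facts; see \cite{BM,vdDM} for (i)--(iii) and \cite[Theorem 3.1]{BDL} for (iv).

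\begin{prop}[Properties of definable functions]\label{prop:tame}\hfill
\begin{enumerate}[(i)]
\item Sets and functions obtained from definable ones by first-order formulas, such as compositions and one-sided derivatives, are definable. A definable subset of $\RR$ is a finite union of points and intervals.
\item A definable function on an interval is analytic off a finite set, and has a convergent Puiseux expansion on either side of each point.
\item A continuous definable function on a compact set is H\"older continuous.
\item If $W$ is definable and $C^1$ near $0$, then there are $\theta\in[\frac12,1)$ and $C$ such that $|W(w)-W(0)|^\theta\le C\|\nabla W(w)\|$ for $w$ near $0$.
\end{enumerate}
\end{prop}

\section{The Bregman Itoh--Abe method and matched kinks}
\label{sec:method}

\subsection{Assumptions and the matching condition}

Throughout, $\calC=\prod_{i=1}^n[l_i,u_i]$ with $l_i<u_i$, and $J(x)=\sum_{i=1}^nJ_i(x_i)$. Infinite bounds are allowed, in which case $[l_i,u_i]$ is understood as a subset of $\RR$.

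\begin{ass}\label{ass}\hfill
\begin{enumerate}[a)]
\item The function $V:\RR^n\to\RR$ is locally Lipschitz and subanalytic.
\item The function $V$ has \emph{bounded mixed differences}. That is, for every cube there is $L$ such that, for each $i$,
\begin{equation}\label{eq:mixed}
\big|[V(x+te^i)-V(x)]-[V(x'+te^i)-V(x')]\big|\le L|t|\,\|x-x'\|
\end{equation}
whenever $x_i=x_i'$ and the four points lie in the cube.
\item Each $J_i:\RR\to\RR\cup\{+\infty\}$ is lower semicontinuous and $\mu$-convex, $\mu>0$, with domain $[l_i,u_i]$. Every $\xi\in[l_i,u_i]$ has a punctured neighbourhood in $[l_i,u_i]$ on which $J_i$ is $C^2$ and $|t-\xi|J_i''(t)$ is bounded.
\end{enumerate}
\end{ass}

Condition b) holds for $V(x)=F(g_1(x_1),\dots,g_n(x_n))$ whenever $F$ is $C^2$ and the $g_i:\RR\to\RR^{m_i}$ are locally Lipschitz. To see this, write each bracket in \eqref{eq:mixed} as an integral of $\nabla F$ over the segment from $g_i(x_i)$ to $g_i(x_i+t)$. In particular, b) holds for a $C^2$ function plus a separable Lipschitz penalty, convex or not.

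\begin{defn}[Matched points]\label{defn:matched}
We call $J_i$ \emph{singular} at $\xi\in(l_i,u_i)$ if there are $a>0$ and $\nu\in[0,1)$ with
\begin{equation}\label{eq:singular}
J_i'(\xi+t)-J_i'(\xi-t)\ge at^\nu\quad\text{for all small }t>0.
\end{equation}
The set $\calK_i$ of \emph{convex kinks} of $V$ in coordinate $i$ is the closure of $\{x\in\calC:\partial_i^-V(x)<\partial_i^+V(x)\}$. A point $\bar x\in\calC$ is \emph{matched} if $J_i$ is singular at $\bar x_i$ for every $i$ with $\bar x\in\calK_i$ and $l_i<\bar x_i<u_i$.
\end{defn}

The one-sided derivatives exist by Lemma~\ref{lem:structure} below. If $V$ is differentiable, or has only concave kinks, every point is matched. Inequality \eqref{eq:singular} always holds with $\nu=1$, by $\mu$-convexity, and the case $\nu=0$ means that $J_i'$ jumps at $\xi$. For the Bregman functions of \cite{BRS}, subanalyticity makes both c) and \eqref{eq:singular} easy to check.

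\begin{lem}[Subanalytic Bregman functions]\label{lem:J}
Let $J_i=j_i+\chi_{[l_i,u_i]}$, where $j_i$ is $\mu$-convex, locally Lipschitz and subanalytic on $[l_i,u_i]$. Then $J_i$ satisfies Assumption~\ref{ass}~c), and it is singular at $\xi\in(l_i,u_i)$ if and only if it is not $C^{1,1}$ near $\xi$.
\end{lem}

\begin{proof}
The derivative $j_i'$ is locally bounded and strictly increasing. On each side of $\xi$ that lies in $[l_i,u_i]$, Proposition~\ref{prop:tame}~(ii) therefore gives
\[
j_i'(\xi\pm t)=j_i'(\xi\pm)\pm a_\pm t^{\nu_\pm}(1+o(1)),\qquad j_i''(\xi\pm t)=O(t^{\nu_\pm-1}),
\]
with $a_\pm,\nu_\pm>0$. This proves c). If $j_i'$ jumps at $\xi$ or $\min\{\nu_+,\nu_-\}<1$, then $J_i$ is singular at $\xi$, and hence not $C^{1,1}$. Otherwise $j_i'$ is continuous at $\xi$ and $j_i''$ is bounded on both sides, so $J_i$ is $C^{1,1}$ near $\xi$ and not singular.
\end{proof}

Condition c) also admits functions that are not Lipschitz, such as $t\log t$ on $[0,1]$.

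\subsection{The scheme}

Fix arbitrary bounds $0<\tau_{\min}\le\tau_{\max}$, time steps $\tau_{k,i}\in[\tau_{\min},\tau_{\max}]$, a point $x^0\in\calC$, and $p^0\in\partial J(x^0)$. Write
\[
\Delta^k=x^{k+1}-x^k,\qquad y^{k,i}=(x_1^{k+1},\dots,x_i^{k+1},x_{i+1}^k,\dots,x_n^k).
\]
Sweep $k$ of the Bregman Itoh--Abe method solves, for $i=1,\dots,n$ in turn,
\begin{equation}\label{eq:bia}
p_i^{k+1}+q_i^k=p_i^k-\tau_{k,i}d_i^k,\qquad p_i^{k+1}\in\partial J_i(x_i^{k+1}),\qquad q_i^k\in\partial\chi_{[l_i,u_i]}(x_i^{k+1}).
\end{equation}
Here $d_i^k=[V(y^{k,i})-V(y^{k,i-1})]/\Delta_i^k$ if $\Delta_i^k\ne0$. If $\Delta_i^k=0$, then $d_i^k$ is the $i$th entry of some element of $\partial V(y^{k,i-1})$.

The original scheme of \cite{BRS} is the case $q_i^k=0$. The amended scheme is the case $p_i^{k+1}\in\partial j_i(x_i^{k+1})$, where $J_i=j_i+\chi_{[l_i,u_i]}$. Updates exist when $V$ is bounded below on $\calC$ and the $j_i$ are locally Lipschitz \cite[Lemma 4.1]{BRS}. They need not be unique, and our convergence results hold for every solution of \eqref{eq:bia}.

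Since $\partial J_i+\partial\chi_{[l_i,u_i]}\subset\partial J_i$, we have $\tilde p_i^k:=p_i^k-\tau_{k,i}d_i^k\in\partial J_i(x_i^{k+1})$. Hence $\mu|\Delta_i^k|\le\tau_{k,i}|d_i^k|$, and we recover the dissipation law of \cite{BRS},
\begin{equation}\label{eq:diss}
\delta_{k,i}:=V(y^{k,i-1})-V(y^{k,i})=|d_i^k|\,|\Delta_i^k|=\frac{|\tilde p_i^k-p_i^k|\,|\Delta_i^k|}{\tau_{k,i}}\ge\frac{\mu}{\tau_{\max}}|\Delta_i^k|^2.
\end{equation}
Summing over $i$ gives
\begin{equation}\label{eq:diss2}
\delta_k:=V(x^k)-V(x^{k+1})\ge\frac{\mu}{\tau_{\max}}\|\Delta^k\|^2.
\end{equation}
In the other direction, if $J_i$ is differentiable on the segment from $x_i^k$ to $x_i^{k+1}$ and $J_i'$ is $\Lambda$-Lipschitz there, then
\begin{equation}\label{eq:smooth}
|d_i^k|\le\frac{\Lambda}{\tau_{\min}}|\Delta_i^k|,\qquad\delta_{k,i}\le\frac{\Lambda}{\tau_{\min}}|\Delta_i^k|^2.
\end{equation}
We denote by $\ell_k=\sum_{m<k}\|\Delta^m\|$ the length of the path after $k$ sweeps.

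\section{Theoretical results}
\label{sec:theory}

Assumption~\ref{ass} is in force throughout this section. We first describe $V$ near a point, then bound the objective gap by the dissipation of a single sweep, and finally prove the main theorem.

\subsection{Preliminary results}

\begin{lem}[Local structure]\label{lem:structure}
The derivatives $\partial_i^\pm V$ exist everywhere. For every $\bar x\in\RR^n$ there are a cube $Q$ centred at $\bar x$, a constant $H$, and $\alpha\in(0,1]$ such that the following hold.
\begin{enumerate}[(i)]
\item For each $i$, we have $\partial_i^+V=\partial_i^-V$ on $\{x\in Q:x_i\ne\bar x_i\}$.
\item For each $i$, the function $\partial_i^\pm V$ is $\alpha$-H\"older with constant $H$ on $\{x\in Q:\pm(x_i-\bar x_i)\ge0\}$.
\item $\partial V(\bar x)=\prod_{i=1}^n\conv\{\partial_i^-V(\bar x),\partial_i^+V(\bar x)\}$.
\end{enumerate}
\end{lem}

\begin{proof}
Work in the interior of a cube centred at $\bar x$. Fix $i$ and write $x=(t,w)$, where $t=x_i$ and $w$ collects the other coordinates. Each section $V(\cdot,w)$ is Lipschitz and definable. By Proposition~\ref{prop:tame}~(ii), it is analytic off a finite set and its derivative has one-sided limits everywhere. These limits are $\partial_i^\pm V(t,w)$. By \eqref{eq:mixed}, they are $L$-Lipschitz in $w$ for each $t$.

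Let $Z$ be the set of $t$ such that $\partial_i^+V(t,w)\ne\partial_i^-V(t,w)$ for some $w$. By continuity in $w$ we may take $w$ rational, and each $w$ contributes finitely many $t$. Thus $Z$ is countable. It is also definable, and therefore finite. This gives (i) on a smaller cube $Q$.

On the half-cube in (ii), $\partial_i^\pm V$ is continuous in $t$ by (i), and uniformly Lipschitz in $w$. It is therefore continuous, and Proposition~\ref{prop:tame}~(iii) gives (ii).

Finally, for each $\sigma\in\{+,-\}^n$, the function $V$ is $C^1$ near $\bar x$ on the open orthant $\{x:\sigma_i(x_i-\bar x_i)>0\text{ for all }i\}$. Its gradient there tends to $(\partial_i^{\sigma_i}V(\bar x))_{i=1}^n$ as $x\to\bar x$. The orthants cover all but a null set, so $\partial V(\bar x)$ is the convex hull of these $2^n$ vectors. This is (iii).
\end{proof}

By (iii), stationarity can be tested along the feasible coordinate directions. This is the property postulated in \cite[Assumption 3.1~b)]{BRS}.

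\begin{lem}[Weighted {\L}ojasiewicz inequality]\label{lem:loj}
For every $\bar x$ there are $\theta\in[\frac12,1)$ and $C$ such that, for $z$ near $\bar x$,
\begin{equation}\label{eq:loj}
|V(z)-V(\bar x)|^\theta\le C\sum_{i:\,z_i\ne\bar x_i}|z_i-\bar x_i|^{1/2}\,|\partial_iV(z)|.
\end{equation}
\end{lem}

\begin{proof}
Put $z_i(w)=\bar x_i+w_i|w_i|$ and $W(w)=V(z(w))$. Near $0$ we have $\partial_iW(w)=2|w_i|\,\partial_iV(z(w))$ if $w_i\ne0$. If $w_i=0$, then $\partial_iW(w)=0$ because $V$ is Lipschitz. These partial derivatives are continuous by Lemma~\ref{lem:structure}, so $W$ is $C^1$ and definable near $0$. Now apply Proposition~\ref{prop:tame}~(iv), noting that $w\mapsto z(w)$ is a homeomorphism.
\end{proof}

The next lemma uses the argument of \cite[Theorem 4.5]{BRS}. We include the proof because it must cover all solutions of \eqref{eq:bia}.

\begin{lem}[Limits are stationary]\label{lem:stat}
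If the iterates of \eqref{eq:bia} converge to $x^*$, then $x^*$ is Clarke stationary restricted to $\calC$.
\end{lem}

\begin{proof}
Suppose that $x_i^*<u_i$ and that both $\partial_i^\pm V(x^*)$ are negative. By Lemma~\ref{lem:structure}, there is $\eta>0$ with $\partial_i^\pm V\le-\eta$ near $x^*$, so $d_i^k\le-\eta$ for large $k$. Also $q_i^k\le0$ once $x_i^{k+1}<u_i$. Then \eqref{eq:bia} gives $p_i^k\to+\infty$. However, for a fixed $\xi\in(x_i^*,u_i)$, monotonicity gives $p_i^k\le\min\partial J_i(\xi)$ for large $k$, a contradiction.

Thus $\max_\pm\partial_i^\pm V(x^*)\ge0$ if $x_i^*<u_i$. By symmetry, $\min_\pm\partial_i^\pm V(x^*)\le0$ if $x_i^*>l_i$. For $h$ in the tangent cone, Lemma~\ref{lem:structure}~(iii) now yields $V^o(x^*;h)=\sum_i\max_\pm\big(h_i\,\partial_i^\pm V(x^*)\big)\ge0$.
\end{proof}

\subsection{A gap--dissipation inequality}

The following notion serves only to make the exponents explicit.

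\begin{defn}[$\theta$-regular points]\label{defn:regular}
Let $\theta\in[\frac12,1)$. A point $\bar x\in\calC$ is \emph{$\theta$-regular} if
\begin{enumerate}[(i)]
\item it is matched, with $\nu=0$ in \eqref{eq:singular};
\item Lemma~\ref{lem:structure} holds at $\bar x$ with $\alpha=1$, and each $J_i''$ is bounded on a punctured neighbourhood of $\bar x_i$ in $[l_i,u_i]$;
\item $|V(z)-V(\bar x)|^\theta\le C\sum_{i:\,z_i\ne\bar x_i}|\partial_iV(z)|$ for all $z\in\calC$ near $\bar x$.
\end{enumerate}
\end{defn}

Condition (iii) is the ordinary {\L}ojasiewicz inequality for the restrictions of $V$ to the open faces of the orthants at $\bar x$.

\begin{prop}[Gap--dissipation inequality]\label{prop:key}
For every $\bar x\in\calC$ there are a cube $Q$ centred at $\bar x$, a constant $C$, and $\beta\in[\frac12,1]$ such that every sweep of \eqref{eq:bia} with $x^k,x^{k+1}\in Q$ satisfies
\begin{equation}\label{eq:key}
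V(x^{k+1})-V(\bar x)\le C\big(V(x^k)-V(x^{k+1})\big)^\beta.
\end{equation}
If $\bar x$ is matched, one can take $\beta>\frac12$. If $\bar x$ is $\theta$-regular, one can take $\beta=1/(2\theta)$.
\end{prop}

\begin{proof}
The subgradients of $V$ at the iterates need not be small. We therefore apply the {\L}ojasiewicz inequality at an auxiliary point $z$, and then compare $V(z)$ with $V(x^{k+1})$.

Translate so that $\bar x=0$. Choose $Q=[-\rho,\rho]^n$, $\rho\le1$, so small that Lemmas~\ref{lem:structure} and~\ref{lem:loj} hold on $Q$, that $V$ is $G$-Lipschitz and varies by at most $1$ on $Q$, and that for each $i$:
\begin{itemize}
\item every $t\in[l_i,u_i]$ with $0<|t|\le\rho$ lies in $(l_i,u_i)$, and $J_i$ is $C^2$ there with $J_i''(t)\le M/|t|$;
\item if $0\notin\calK_i$, then $Q\cap\calK_i=\emptyset$;
\item if $0\in\calK_i$ and $l_i<0<u_i$, then \eqref{eq:singular} holds at $\xi=0$ for $0<t\le\rho$.
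\end{itemize}
In the last item we use common constants $a$ and $\nu$, with $\nu<1$ if $\bar x$ is matched and $\nu=1$ otherwise.

Drop the index $k$, and write $x=x^k$, $x^+=x^{k+1}$ and $\delta=\delta_k\le1$. Let $v_i(t)$ be the value of $V$ at $y^{k,i}$ with its $i$th entry replaced by $t$. Let $I_i$ be the closed segment between $x_i$ and $x_i^+$. If $0\in I_i$, set $z_i=0$. Otherwise choose $z_i\in I_i$ with $v_i'(z_i)=d_i$. This is possible by the mean value theorem if $\Delta_i\ne0$, and by Lemma~\ref{lem:structure}~(iii) at $y^{k,i-1}$ if $\Delta_i=0$. Then $z\in Q\cap\calC$.

\emph{Step 1: the value at $z$.} Let $z_i\ne0$. We claim that
\begin{equation}\label{eq:weighted}
|z_i|\,d_i^2\le C\delta.
\end{equation}
If $|z_i|\le2|\Delta_i|$, then $|z_i|d_i^2\le2G|d_i||\Delta_i|\le2G\delta$ by \eqref{eq:diss}. Otherwise $|t|\ge|z_i|/2$ on $I_i$, so \eqref{eq:smooth} applies with $\Lambda=2M/|z_i|$. It gives $|z_i|d_i^2\le(2M/\tau_{\min})|d_i||\Delta_i|\le C\delta$. This proves the claim.

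The numbers $\partial_iV(z)$ and $d_i=v_i'(z_i)$ are values of $\partial_iV$ at two points that share their $i$th entry and are at most $\|\Delta\|$ apart. Hence, by \eqref{eq:mixed} and \eqref{eq:diss2},
\begin{equation}\label{eq:transfer}
|\partial_iV(z)-d_i|\le L\|\Delta\|\le C\delta^{1/2}.
\end{equation}
Inserting \eqref{eq:weighted} and \eqref{eq:transfer} into \eqref{eq:loj}, we obtain
\begin{equation}\label{eq:step1}
V(z)-V(0)\le C\delta^{1/(2\theta)}.
\end{equation}

\emph{Step 2: from $z$ to $x^+$.} Pass from $z$ to $x^+$ one coordinate at a time, and use \eqref{eq:mixed} to compare the $i$th increment with that of $v_i$. This gives
\begin{equation}\label{eq:tele}
V(x^+)-V(z)\le\sum_{i=1}^n\big[v_i(x_i^+)-v_i(z_i)\big]+nL\|\Delta\|^2.
\end{equation}
Terms with $\Delta_i=0$ vanish, so let $\Delta_i\ne0$. For a function $g$ on $I_i$, let $\hat g$ be the affine function that agrees with $g$ at both ends of $I_i$. Since $v_i(x_i^+)\le v_i(x_i)$, we have $v_i(x_i^+)\le\hat v_i(z_i)$. It therefore suffices to bound $\hat v_i-v_i$ on $I_i$.

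Write $v_i(t)=g(t)+\frac\kappa2|t|$, where $\kappa=v_i'(0+)-v_i'(0-)\le2G$. By Lemma~\ref{lem:structure}, $g$ is $C^1$ on $[-\rho,\rho]$ and $g'$ is $\alpha$-H\"older with constant $2H$. Thus $|\hat g-g|\le2H|\Delta_i|^{1+\alpha}$ on $I_i$. Set
\[
s_i=\begin{cases}\min\{|x_i|,|x_i^+|\},&\text{if }x_ix_i^+<0,\\0,&\text{otherwise.}\end{cases}
\]
If $x_ix_i^+\ge0$, then $|t|$ is affine on $I_i$. If $x_ix_i^+<0$, its interpolant exceeds it by at most $2|x_i||x_i^+|/(|x_i|+|x_i^+|)\le2s_i$, and never lies below it. In both cases,
\begin{equation}\label{eq:chord}
v_i(x_i^+)-v_i(z_i)\le2H|\Delta_i|^{1+\alpha}+\max\{\kappa,0\}\,s_i.
\end{equation}

Suppose the last term is positive. Then $l_i<0<u_i$, and the point $y^{k,i}$ with its $i$th entry replaced by $0$ lies in $Q\cap\calK_i$. Hence $0\in\calK_i$, and \eqref{eq:singular} is available. As $[-s_i,s_i]\subset I_i$, monotonicity of $\partial J_i$ and \eqref{eq:diss} give
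\[
\tau_{\max}\delta\ge|\tilde p_i-p_i|\,|\Delta_i|\ge\big(J_i'(s_i)-J_i'(-s_i)\big)s_i\ge as_i^{1+\nu}.
\]
The last term of \eqref{eq:chord} is therefore at most $C\delta^{1/(1+\nu)}$.

\emph{Step 3: the exponent.} Combining \eqref{eq:step1}--\eqref{eq:chord} with \eqref{eq:diss2} and $\delta\le1$, we obtain \eqref{eq:key} with
\[
\beta=\min\Big\{\frac1{2\theta},\ \frac{1+\alpha}2,\ \frac1{1+\nu}\Big\}.
\]
This lies in $[\frac12,1]$, and it exceeds $\frac12$ when $\nu<1$.

If $\bar x$ is $\theta$-regular, then $\alpha=1$ and $\nu=0$ after shrinking $Q$. Moreover, $z_i\ne0$ implies $0\notin I_i$, so \eqref{eq:smooth} gives $|d_i|\le C|\Delta_i|\le C\delta^{1/2}$. By \eqref{eq:transfer} and Definition~\ref{defn:regular}~(iii), inequality \eqref{eq:step1} then holds with the given $\theta$. Hence $\beta=1/(2\theta)$.
\end{proof}

\subsection{Main convergence theorem}

\begin{thm}[Convergence and rates]\label{thm:main}
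Under Assumption~\ref{ass}, let $(x^k,p^k)_{k\ge0}$ be any solution of \eqref{eq:bia}, and set $V^*=\lim_kV(x^k)$.
\begin{enumerate}[(i)]
\item If $(x^k)$ is bounded, then $V(x^k)-V^*=O(1/k)$ and $\ell_k=O(\log k)$.
\item Suppose that $(x^k)$ has a matched accumulation point $x^*$. Then $\sum_k\|x^{k+1}-x^k\|<\infty$, the whole sequence converges to $x^*$, and $x^*$ is Clarke stationary restricted to $\calC$. Moreover, there is $\eps>0$ such that
\[
V(x^k)-V^*=O(k^{-1-\eps}),\qquad\|x^k-x^*\|=O(k^{-\eps/2}).
\]
\item Suppose in addition that $x^*$ is $\theta$-regular. If $\theta=\frac12$, there is $\zeta\in(0,1)$ with
\[
V(x^k)-V^*=O(\zeta^{2k}),\qquad\|x^k-x^*\|=O(\zeta^k).
\]
If $\theta>\frac12$, these quantities are $O(k^{-1/(2\theta-1)})$ and $O(k^{-(1-\theta)/(2\theta-1)})$ respectively.
\end{enumerate}
\end{thm}

\begin{proof}
In each case there is an accumulation point. Since $V(x^k)$ is non-increasing, $V^*$ is finite and $V=V^*$ at every accumulation point. By \eqref{eq:diss2}, $\Delta^k\to0$. Put $r_k=V(x^k)-V^*$. If some $r_k$ is zero, the sequence $(x^k)$ is eventually constant and Lemma~\ref{lem:stat} completes the proof. We may therefore assume $r_k>0$, and we consider only $k$ with $r_k\le1$.

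Suppose that $r_{k+1}\le C\delta_k^\beta$ for some $k$. Then
\begin{equation}\label{eq:alt}
r_{k+1}\le r_k/2\qquad\text{or}\qquad\delta_k\ge c\,r_k^{1/\beta}.
\end{equation}
We draw two consequences. First let $\beta<1$ and $\sigma=1/\beta-1$. The difference $r_{k+1}^{-\sigma}-r_k^{-\sigma}$ is at least $2^\sigma-1$ in the first case of \eqref{eq:alt}. In the second case it is at least $\sigma r_k^{-\sigma-1}\delta_k\ge\sigma c$, by convexity. Thus
\begin{equation}\label{eq:rate}
r_{k+1}^{-\sigma}-r_k^{-\sigma}\ge c.
\end{equation}
Next let $\beta>\frac12$ and $\omega=1-1/(2\beta)\in(0,\frac12]$. In the first case of \eqref{eq:alt}, $r_k^\omega-r_{k+1}^\omega\ge(1-2^{-\omega})r_k^\omega\ge c\,\delta_k^{1/2}$. In the second, concavity gives $r_k^\omega-r_{k+1}^\omega\ge\omega r_k^{-1/(2\beta)}\delta_k\ge c\,\delta_k^{1/2}$. By \eqref{eq:diss2}, there is thus a constant $C_1$ with
\begin{equation}\label{eq:length}
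\|\Delta^k\|\le C_1(r_k^\omega-r_{k+1}^\omega).
\end{equation}

\emph{Part (i).} The set of accumulation points is compact. Cover it by the interiors of finitely many cubes centred at its points, each half the size of the cube in Proposition~\ref{prop:key}. For large $k$, the point $x^k$ lies in one of them and $x^{k+1}$ lies in the corresponding full cube. Hence $r_{k+1}\le C\delta_k^{1/2}$, and \eqref{eq:rate} with $\sigma=1$ gives $r_k=O(1/k)$. By the Cauchy--Schwarz inequality and \eqref{eq:diss2},
\begin{equation}\label{eq:dyadic}
\ell_{2N}-\ell_N\le(\tau_{\max}Nr_N/\mu)^{1/2}.
\end{equation}
Summing over $N=1,2,4,\dots$ gives $\ell_k=O(\log k)$.

\emph{Parts (ii) and (iii).} Let $Q=x^*+[-\rho,\rho]^n$ and $\beta>\frac12$ be given by Proposition~\ref{prop:key}. Then \eqref{eq:length} holds whenever $x^k,x^{k+1}\in Q$. Choose $K$ such that
\[
r_K\le1,\qquad\|x^K-x^*\|+C_1r_K^\omega<\rho/2,\qquad\|\Delta^k\|<\rho/2\ \text{ for all }k\ge K.
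\]
If $x^K,\dots,x^k$ lie within distance $\rho/2$ of $x^*$, then $x^{k+1}\in Q$. Summing \eqref{eq:length} from $K$ to $k$ then shows that $x^{k+1}$ also lies within distance $\rho/2$. By induction, \eqref{eq:key} and \eqref{eq:length} hold for all $k\ge K$. The path therefore has finite length, $x^k\to x^*$, and $\|x^k-x^*\|\le C_1r_k^\omega$. Lemma~\ref{lem:stat} gives stationarity.

If $\beta<1$, then \eqref{eq:rate} gives $r_k=O(k^{-\beta/(1-\beta)})$. The rates in (ii) follow with $\eps=(2\beta-1)/(1-\beta)$. If $\beta=1$, then \eqref{eq:key} reads $r_{k+1}\le\frac{C}{1+C}r_k$, and $\omega=\frac12$, so both rates are linear. Taking $\beta=1/(2\theta)$ gives (iii).
\end{proof}

\begin{rem}
Matching can always be arranged on a compact box. By Lemma~\ref{lem:structure}~(i) and compactness, there are finite sets $Z_i$ with $\calK_i\subset\{x:x_i\in Z_i\}$. For any $\gamma>0$, the choice
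\[
J_i(t)=\tfrac12t^2+\gamma\sum_{\xi\in Z_i}|t-\xi|+\chi_{[l_i,u_i]}(t)
\]
makes every point matched. Note also that the proof never bounds $p^k$. This is why it covers the original scheme of \cite{BRS}, whose subgradients may diverge at active constraints.
\end{rem}

\section{Examples of convergent Bregman Itoh--Abe schemes}
\label{sec:examples}

\subsection{Piecewise quadratic problems}

\begin{cor}[Linear convergence]\label{cor:pq}
Let $V(x)=\frac12\inner{x,Ax}-\inner{b,x}+\sum_ig_i(x_i)$, where $A$ is symmetric and each $g_i$ is continuous and piecewise quadratic with finitely many pieces. Let each $J_i$ be $\mu$-convex, continuous and piecewise quadratic with finitely many pieces on its domain $[l_i,u_i]$. Suppose that $J_i'$ jumps at every point of $(l_i,u_i)$ where $g_i'$ jumps upwards. Then every bounded sequence of iterates of \eqref{eq:bia} converges linearly to a Clarke stationary point restricted to $\calC$.
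\end{cor}

\begin{proof}
We show that every $\bar x\in\calC$ is $\frac12$-regular. Only Definition~\ref{defn:regular}~(iii) needs checking. Fix one of the finitely many sign patterns of $z-\bar x$, and let $w$ collect the nonzero entries of $z-\bar x$. For $z$ near $\bar x$ with this pattern, $V(z)-V(\bar x)=\inner{g,w}+\frac12\inner{w,Bw}$ for a fixed vector $g$ and symmetric matrix $B$. The partial derivatives in (iii) form the vector $g+Bw$. If $g\ne0$, the inequality is clear for small $w$. If $g=0$, it follows from $|\inner{w,Bw}|\le\|B^\dagger\|\,\|Bw\|^2$, where $B^\dagger$ is the pseudoinverse.
\end{proof}

The matrix $A$ may be singular or indefinite, and the $g_i$ may be non-convex.

\subsection{Sparse SOR with and without regularisation}

For the two schemes of \cite[Section 5]{BRS}, boundedness can be proved as well.

\begin{cor}[Sparse SOR]\label{cor:sor}
Let $A$ be symmetric and positive semi-definite, $b\in\ran A$, $\lambda\ge0$, $\gamma>0$, and
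\[
V(x)=\tfrac12\inner{x,Ax}-\inner{b,x}+\lambda\|x\|_1,\qquad J(x)=\tfrac12\|x\|^2+\gamma\|x\|_1.
\]
For every starting pair $(x^0,p^0)$ and all time steps $\tau_{k,i}=\tau_i>0$, the iterates of \eqref{eq:bia} converge linearly to a minimiser of $V$ on $\RR^n$.
\end{cor}

\begin{proof}
By Corollary~\ref{cor:pq} and convexity, it suffices to prove boundedness. If $\lambda>0$, then $V$ is coercive, so let $\lambda=0$. Let $T=\diag(\tau_i)$, and let $B$ be the lower triangular matrix with $B+B^T=A$. Then $d^k=Ax^k-b+B\Delta^k$. Hence $h^k=T^{-1}p^k+Bx^k$ satisfies
\[
h^{k+1}-h^k=b-Ax^k\in(\ker A)^\perp.
\]
Let $w^k$ be the orthogonal projection of $x^k$ onto $\ker A$. The sequence $x^k-w^k$ is bounded because $V(x^k)\le V(x^0)$, and $p^k-x^k$ is bounded by the form of $J$. Since $\inner{Bw^k,w^k}=\frac12\inner{Aw^k,w^k}=0$, we find
\[
\inner{h^0,w^k}=\inner{h^k,w^k}\ge\inner{T^{-1}w^k,w^k}-C\|w^k\|.
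\]
Thus $w^k$ is bounded, and so is $x^k$.
\end{proof}

The condition $b\in\ran A$ holds for every least squares problem, including underdetermined problems and those with noisy data.

\subsection{Student-t regularised denoising}

The non-convex experiment in \cite{BRS} uses linear filters $D_m$, weights $\varphi_m\ge0$, data $f$, and
\[
V(x)=\sum_{m,i}\varphi_m\log\big(1+(D_mx)_i^2\big)+\|x-f\|_1,\qquad J(x)=\tfrac12\|x\|^2+\gamma\|x-f\|_1.
\]
Here $V$ is coercive, Assumption~\ref{ass} holds, and $\calK_i=\{x:x_i=f_i\}$. For $\gamma>0$ every point is matched. By Theorem~\ref{thm:main}~(ii), every run has finite length and converges to a Clarke stationary point at a polynomial rate.

\section{Necessity of the matching condition}
\label{sec:sharp}

\subsection{Slow convergence at an unmatched kink}

The bounds of Theorem~\ref{thm:main}~(i) are attained whenever the iterates approach a sharp, unmatched kink without settling on it.

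\begin{thm}[Lower bounds]\label{thm:slow}
Under Assumption~\ref{ass}, let the iterates of \eqref{eq:bia} converge to $x^*$. Suppose that for some $i$ we have $l_i<x_i^*<u_i$, that $J_i$ is $C^{1,1}$ near $x_i^*$, and that
\[
\partial_i^-V(x^*)<0<\partial_i^+V(x^*).
\]
If $x_i^k\ne x_i^*$ for infinitely many $k$, then $\ell_k\asymp\log k$ as $k\to\infty$, and $V(x^k)-V(x^*)$ is not $o(1/k)$.
\end{thm}

\begin{proof}
Let $x^*=0$. By Lemma~\ref{lem:structure}, there is $\eta>0$ such that $\sgn(x_i)\,\partial_iV(x)\ge\eta$ for $x$ near $0$ with $x_i\ne0$. Hence $E(x):=V(x)-V(x-x_ie^i)$ satisfies
\[
\eta|x_i|\le E(x)\le C|x_i|\quad\text{near }0.
\]
Consider a sweep with $k$ large, and let $E$ denote the value just before a coordinate update. By \eqref{eq:mixed}, updating a coordinate $m\ne i$ changes $E$ by at most $(L/\eta)|\Delta_m^k|E$. Updating coordinate $i$ lowers $E$ by $\delta_{k,i}$. In particular $|\Delta_i^k|\le|x_i^k|+|x_i^{k+1}|\le2E/\eta$, and so $\delta_{k,i}\le C|\Delta_i^k|E$ by \eqref{eq:smooth}. Since $\Delta^k\to0$, these estimates give $E(x^{k+1})\ge e^{-C\|\Delta^k\|}E(x^k)$. Starting from a large index at which the $i$th entry is nonzero, we obtain
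\begin{equation}\label{eq:Elow}
E(x^k)\ge c\,e^{-C\ell_k}>0\quad\text{for all large }k.
\end{equation}

If $|\Delta_i^k|<|x_i^k|$, the update stays on one side of the kink and $|d_i^k|\ge\eta$. By \eqref{eq:smooth}, this is impossible for large $k$. Therefore $E(x^k)\le C|\Delta_i^k|=O(k^{-1/2})$, by \eqref{eq:diss2} and Theorem~\ref{thm:main}~(i). Comparison with \eqref{eq:Elow} gives $\ell_k\ge c\log k$ for large $k$, and Theorem~\ref{thm:main}~(i) gives the upper bound. Finally, if $V(x^k)-V(x^*)$ were $o(1/k)$, then \eqref{eq:dyadic} would give $\ell_k=o(\log k)$.
\end{proof}

For example, take $\lambda>0$ in Corollary~\ref{cor:sor}, and suppose the limit has an entry $x_i^*=0$ with $|(Ax^*-b)_i|<\lambda$. For $\gamma=0$, the objective gap is not $o(1/k)$ unless $x_i^k$ is exactly zero for all large $k$. For every $\gamma>0$, it decays linearly. This gives a rigorous counterpart to the speed-up reported in \cite{BRS} for $\ell^1$-regularised objectives.

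\subsection{Characterisation of convergent Bregman functions}

Oscillations of size $1/k$ are not summable, so they can keep another coordinate moving indefinitely. This yields a converse to Theorem~\ref{thm:main}~(ii).

\begin{thm}[Matching is necessary and sufficient]\label{thm:iff}
Let $n\ge2$, let $\calC$ be compact, let $\tau_{\min}<\tau_{\max}$, and let the $J_i$ be as in Lemma~\ref{lem:J}. For finite sets $Z_i\subset(l_i,u_i)$, the following are equivalent.
\begin{enumerate}[(i)]
\item For every $V$ that satisfies Assumption~\ref{ass}~a), b) and $\calK_i\subset\{x:x_i\in Z_i\}$ for all $i$, every sequence of iterates $(x^k)$ of \eqref{eq:bia} converges.
\item For every $i$ and every $\xi\in Z_i$, the function $J_i$ is not $C^{1,1}$ near $\xi$.
\end{enumerate}
\end{thm}

\begin{proof}
Lemma~\ref{lem:J} and Theorem~\ref{thm:main}~(ii) show that (ii) implies (i).

Conversely, let $J_i$ be $C^{1,1}$ near $\xi\in Z_i$. Choose $m\ne i$ and $\xi'\in(l_m,u_m)$ near which $J_m$ is analytic. Set
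\[
s=x_i-\xi,\qquad y=x_m-\xi',\qquad V(x)=|s|+sy.
\]
This $V$ is admissible in (i), and $|s|/2\le V\le2|s|$ for $|y|\le\frac12$. The remaining coordinates never move, and we place them in the interior of their intervals. We treat the case $i<m$. The case $m<i$ differs only in that $\tau_k$ and $\tau_{k+1}$ exchange roles in \eqref{eq:drift} below.

Fix $\eta\in(0,\frac14]$ so small that the square $|s|,|y|\le2\eta$ avoids the constraints, that $J_i'$ and $J_m'$ are Lipschitz on it, and that
\begin{equation}\label{eq:eta}
\frac{\tau_{\max}}{1+\eta}>\frac{\tau_{\min}}{1-\eta}.
\end{equation}
Start from $s=\eps$ and $y=0$, and use one time step $\tau_k$ for all coordinates in sweep $k$. The constants below do not depend on $\eps$, which we take sufficiently small.

Suppose that at an even index $k$ we have $s>0$, $|y|\le\eta$ and $r:=V(x^k)\le\eps$. The objective does not increase, and $|\Delta_m|\le\tau_{\max}|s|/\mu$ because $d_m=s$. Hence all four updates of $s$ and $y$ in sweeps $k$ and $k+1$ have size $O(r)$ and stay in the square. Each update of $s$ strictly reverses its sign, since otherwise $|d_i|\ge\frac12$, contrary to \eqref{eq:smooth}. In particular, the first such update has size at least $r/2$. By \eqref{eq:diss} and \eqref{eq:smooth},
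\begin{equation}\label{eq:rr}
r-V(x^{k+2})\asymp r^2.
\end{equation}
Let $y$ now denote the value at $x^k$. Since $V=|s|(1+y\sgn s)$, we have $s=-r/(1-y)+O(r^2)$ after the first reversal, and $s=r/(1+y)+O(r^2)$ after the second. By \eqref{eq:bia},
\begin{equation}\label{eq:drift}
J_m'(x_m^{k+2})-J_m'(x_m^k)=r\Big(\frac{\tau_k}{1-y}-\frac{\tau_{k+1}}{1+y}\Big)+O(r^2).
\end{equation}
The function $J_m'$ is increasing and bi-Lipschitz on the square. By \eqref{eq:eta}, the choice $(\tau_k,\tau_{k+1})=(\tau_{\max},\tau_{\min})$ therefore raises $y$ by an amount $\asymp r$, and the opposite choice lowers it by an amount $\asymp r$.

Use the first choice until $y>\eta/2$, then the second until $y<-\eta/2$, and repeat. At even indices this preserves $s>0$, $V\le\eps$ and $|y|\le\eta/2+O(\eps)\le\eta$. By \eqref{eq:rr}, $1/V(x^{k+2})-1/V(x^k)\asymp1$, so the sum of $V(x^k)$ over even $k$ diverges. Each phase therefore ends after finitely many sweeps, and $y$ does not converge.
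\end{proof}

The constraints are never active in this construction, so it applies to both schemes of \cite{BRS}. It uses varying time steps, as \cite[Theorem 4.5]{BRS} permits. Appendix~\ref{sec:appendix} shows that constant time steps do not restore convergence.

\section{Conclusion}
\label{sec:conclusion}

For subanalytic objectives with bounded mixed differences and matched kinks, we have strengthened the stationarity theorem of \cite{BRS} to convergence of the whole sequence, with rates. These rates are linear for the sparse SOR schemes. Without matching, the objective values still converge at the rate $O(1/k)$, but this rate is sharp and the iterates may have no limit. A non-smooth Bregman function thus does more than promote sparsity: it damps the oscillation of the discrete gradient method across kinks.

Our rates are asymptotic, with constants that depend on the run. The analysis also does not cover kinks that are oblique to the axes, such as those of total variation. Explicit constants, and a matching condition for non-separable Bregman functions, remain open.

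\appendix

\section{Counterexample with constant time steps}
\label{sec:appendix}

\begin{prop}[Non-convergence of the Euclidean method]
Let $f(t)=1+t-t^2/4$, $\calC=[-1,1]^2\times[-\frac12,\frac12]$, and
\[
V(x)=|x_1|f(x_3)+|x_2|f(-x_3),\qquad J(x)=\tfrac12\|x\|^2+\chi_\calC(x),\qquad\tau_{k,i}=4.
\]
There is a nonempty open set of starting points from which the iterates of \eqref{eq:bia} do not converge.
\end{prop}

\begin{proof}
Write $a_k=|x_1^k|$, $b_k=|x_2^k|$ and $y_k=x_3^k$. Take $|y_0|<\frac12$ and $a_0,b_0\in(0,\eps)$, with $\eps<1$ small. The constants below do not depend on $\eps$.

\emph{Step 1: the recursion.} We have $f\ge7/16$ on $[-\frac12,\frac12]$. Dissipation thus gives $a_{k+1}\le a_k<1$, so the constraint on $x_1$ is inactive and $|\Delta_1^k|=4|d_1^k|$. If the sign of $x_1$ were not strictly reversed, we would have $a_k\ge|\Delta_1^k|=4f(y_k)>1$. Hence $a_{k+1}>0$ and
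\[
(a_k+a_{k+1})^2=4f(y_k)(a_k-a_{k+1}).
\]
The same holds for $b_k$, with $f(-y_k)$ in place of $f(y_k)$. Consequently $a_k,b_k\downarrow0$, and
\begin{equation}\label{eq:ab}
\frac{a_{k+1}}{a_k}=1-\frac{a_k}{f(y_k)}+O(a_k^2),\qquad\frac{b_{k+1}}{b_k}=1-\frac{b_k}{f(-y_k)}+O(b_k^2).
\end{equation}
For the third coordinate,
\begin{equation}\label{eq:d3}
d_3^k=(a_{k+1}-b_{k+1})-\tfrac14(a_{k+1}+b_{k+1})(y_k+y_{k+1}),\qquad|y_{k+1}-y_k|\le4|d_3^k|.
\end{equation}
Set $w_k=\log(a_k/b_k)$ and $z_k=(y_k,w_k)$. By \eqref{eq:ab} and \eqref{eq:d3}, $\|z_{k+1}-z_k\|=O(\eps)$ for all $k$.

\emph{Step 2: convergence would force $z_k\to0$.} Suppose $y_k\to y$. By \eqref{eq:ab}, $1/a_{k+1}-1/a_k\to1/f(y)$, so $ka_k\to f(y)$. Likewise $kb_k\to f(-y)$, and \eqref{eq:d3} gives
\[
kd_3^k\to2y-\tfrac12y\big(2-\tfrac12y^2\big)=y+\tfrac14y^3.
\]
If $y>0$, then $\sum_kd_3^k=+\infty$ and $q_3^k\ge0$ for large $k$. Thus $p_3^k\to-\infty$ by \eqref{eq:bia}, whereas $p_3^k\ge y_k>0$ for large $k$. The case $y<0$ is excluded in the same way. Hence $y=0$ and $a_k/b_k\to1$, that is, $z_k\to0$.

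\emph{Step 3: the origin repels $z_k$.} Let $\|z_k\|\le\frac14$. For small $\eps$ the constraint is inactive at $y_k$ and $y_{k+1}$, so $y_{k+1}-y_k=-4d_3^k$. Substituting $a_k=b_ke^{w_k}$ in \eqref{eq:ab} and \eqref{eq:d3} gives
\[
z_{k+1}-z_k=b_k\big(Mz_k+O(\|z_k\|^2+b_k)\big),\qquad M=\begin{pmatrix}4&-4\\2&-1\end{pmatrix}.
\]
The quadratic form $P(y,w)=2y^2-5yw+4w^2$ is positive definite, and
\[
\inner{\nabla P(z),Mz}=(4y-5w)(4y-4w)+(8w-5y)(2y-w)=3P(z).
\]
Therefore
\[
P(z_{k+1})-P(z_k)\ge b_k\big(3P(z_k)-C\|z_k\|^3-C\eps\big).
\]
Choose $\sigma>0$ so small that $P(z)\le2\sigma$ implies $\|z\|\le\frac14$ and $C\|z\|^3\le P(z)$. Then choose $\eps$ so small that $C\eps\le\sigma$ and that no single step can pass from $\{P>2\sigma\}$ to $\{P<\sigma\}$. Now $P(z_{k+1})\ge P(z_k)$ whenever $\sigma\le P(z_k)\le2\sigma$. Hence $P(z_0)>\sigma$ implies $P(z_k)\ge\sigma$ for all $k$, and by Step 2 the iterates do not converge. The conditions imposed on $x^0$ define a nonempty open set.
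\end{proof}

This problem satisfies Assumption~\ref{ass}. If $\gamma\|x\|_1$ is added to $J$, for any $\gamma>0$, then every point is matched and every run converges by Theorem~\ref{thm:main}.

\end{document}
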